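# A genuine quantum advantage in perceptron storage capacity at weak coupling and small memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The oscillating quantum perceptron of Benatti et al. reads $N$ input bits into one qubit through small rotations. Its storage advantage was called *pseudo* because its decision rule, the sign of an expectation value, can be emulated classically. We show that the advantage is genuine when the label must come from a single measurement and the competitors are classical sequential devices with small memory and comparably weak coupling to each input. At any fixed frequency $\lambda$, the qubit stores $\alpha N$ random patterns without error for every $\alpha<4\lambda^2/(4\lambda^2+\pi^2)$, with coupling $O(\sqrt{\ln N/N})$. By contrast, for every $\eta\in(0,1/2]$ there is $c>0$ such that no classical device with coupling $N^{-1/2+c}$ and $c(\log_2N)^2$ bits of memory does appreciably better than guessing on $N^{1/2+\eta}$ random patterns, however it is trained. The exponent $1/2$ and the order $\log^2N$ are both sharp.

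## 1 Introduction and motivation

A classical perceptron with $N$ weights stores about $2N$ random patterns [1,2]. Quantum perceptrons have been found to store fewer or more, depending on the encoding and the readout [3,4]. Benatti, Gharahi, Gramegna, Mancini and Parisi [5] studied a qubit whose mean output is a sine of the weighted input. Their replica-symmetric capacity grows without bound with the frequency. Since a classical neuron can use the same activation function, they regard the gain as a pseudo advantage. They suggest that a genuine one might appear if the output were a single measurement outcome. Their later work [6] still assumes exact expectation values and lists finite-shot readout as open.

A single measurement is not enough by itself, because a classical computer can evaluate a sine and toss a coin. Resources must be counted. The gate of [5] is economical in two respects: its working memory is one qubit, and each input bit changes that memory by only about $N^{-1/2}$ in trace distance. We ask what a classical device can store under comparable limits, if its transition probabilities can all be trained freely.

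In this work we answer this question at the level of exponents. The qubit stores order $N$ random patterns (Theorem 1). A classical device with coupling $N^{-1/2+o(1)}$ and $o(\log^2N)$ bits of memory stores at most $N^{1/2+o(1)}$ (Theorem 2, our main result). Its storage capacity is therefore zero, even with any polynomial number of states. Matching constructions show that this bound cannot be improved (Theorem 3). If only the sign of the mean output matters, four classical states reproduce the weakly coupled qubit exactly. The readout thus decides whether the advantage is pseudo or genuine, as [5] anticipated.

That a small quantum memory can replace a large classical one goes back to Ambainis and Freivalds [7] and to Galvão and Hardy [8], whose qubit also accumulates a sum of rotations. Later separations concern biased coins [9], sequence classification [10], prediction by informationally restricted perceptrons [11] and the processing of large data sets [12]. These works treat other tasks. In the storage problem the classical device need not imitate the qubit. It only has to fit one known data set, by any means.

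Our proof is closest to the memory–sample lower bounds of Raz [13] and of Garg, Raz and Tal [14], from which we take the use of high moments of truncated likelihoods. A hierarchy of time scales with truncation at each level is used in [15] to obtain nearly optimal sample exponents for parity learning. Our Lemma 6 is of that kind, and we claim no novelty for the mechanism. Those bounds concern independent random samples. Here the device knows which input comes next and can prepare for it, and at coupling $N^{-1/2}$ the resulting error terms add up to order one. The new step, in Appendix A.4, removes this obstruction. It uses an expansion in the spirit of Forbes and Kelley [16].

## 2 Basic tools

This section defines the classical competitors and the storage criterion.

### 2.1 Sequential devices

A *classical device* has $S$ states, that is, $\log_2S$ bits of memory, and a fixed initial state. It makes one or more *passes* over the input $\boldsymbol x\in\{\pm1\}^N$. Each pass reads every coordinate once, in an order fixed in advance. At step $t$ the state is updated by a stochastic matrix $P_t^+$ or $P_t^-$, according to the bit being read.

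At the end the device outputs $\pm1$, with probabilities depending on its final state. We write $f(\boldsymbol x)$ for the mean output. The *coupling* of the device is

$$
\max_{t,u}\ \frac12\sum_v\big|P_t^+(u,v)-P_t^-(u,v)\big| .\tag{1}
$$

The matrices, the orders and the readout may all be chosen with full knowledge of the data set. Neither the number of parameters nor the training time is limited.

A *quantum device* has channels $\Phi_t^\pm$ in place of the matrices and ends with a measurement. Its coupling is $\max_{t,\rho}\frac12\|\Phi_t^+(\rho)-\Phi_t^-(\rho)\|_1$. For classical channels this equals (1).

### 2.2 The single-shot storage problem

As in [5], the patterns $\boldsymbol x^1,\dots,\boldsymbol x^p$ and the labels $\xi^1,\dots,\xi^p$ consist of independent uniform signs. A device *stores* them with error $\epsilon<1/2$ if one run on $\boldsymbol x^\mu$ returns $\xi^\mu$ with probability at least $1-\epsilon$, for every $\mu$. Equivalently,

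$$
\xi^\mu f(\boldsymbol x^\mu)\ge1-2\epsilon,\qquad\mu=1,\dots,p.\tag{2}
$$

The criterion of [5] asks only that the left side be positive. The storage capacity is the supremum of the loads $\alpha=p/N$ that can be stored with high probability (w.h.p.), meaning with probability tending to one as $N\to\infty$.

## 3 Quantum and classical storage capacity

### 3.1 The oscillating perceptron as a sequential device

Put $\boldsymbol\theta=\lambda\boldsymbol w/\|\boldsymbol w\|$, so that the frequency is $\lambda=\|\boldsymbol\theta\|_2$. On the input $|\boldsymbol x\rangle$, the gate of [5] acts on the output qubit as

$$
\exp\Big(-\frac{\mathrm i}2\,\boldsymbol\theta\cdot\boldsymbol x\,\sigma_y\Big)=\prod_{j=1}^N\exp\Big(-\frac{\mathrm i}2\,\theta_jx_j\,\sigma_y\Big).
$$

Starting from $\sigma_z=+1$ and measuring $\sigma_x$ gives $f(\boldsymbol x)=\sin(\boldsymbol\theta\cdot\boldsymbol x)$. This is a one-pass, one-qubit device with coupling $\max_j|\sin\theta_j|\le\|\boldsymbol\theta\|_\infty$.

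### 3.2 Quantum storage capacity

We first check that the qubit has positive capacity under criterion (2) with all its rotations small. The replica formula of [5] is not used.

**Theorem 1.**

1. Fix $\lambda>0$ and $0<\alpha<4\lambda^2/(4\lambda^2+\pi^2)$. W.h.p. the oscillating perceptron of frequency $\lambda$ stores $\lfloor\alpha N\rfloor$ patterns with zero error and coupling $O(\sqrt{\ln N/N})$.
2. Fix $\epsilon\in(0,1/2)$. There is $c_\epsilon>0$ such that, for $\ln N\le\lambda\le\sqrt N$, w.h.p. an oscillating perceptron with frequency at most $\lambda$ and coupling at most $\lambda/\sqrt N$ stores $\lfloor c_\epsilon N\ln\lambda\rfloor$ patterns with error $\epsilon$.

The proof is in Appendix C. Part 1 uses the pseudo-inverse rule [17]. Part 2 shows that, with a slowly growing frequency, single-shot loads exceed $2$ and indeed every constant.

### 3.3 Classical storage capacity

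**Theorem 2.** For every $\eta\in(0,1/2]$ there is $c>0$ with the following property. Let $N^{1/2+\eta}\le p\le N^2$. W.h.p. over the patterns, every classical device with

- coupling at most $N^{-1/2+c}$,
- at most $c(\log_2N)^2$ bits of memory, and
- at most $N^c$ passes

satisfies, for some number $\bar f\in[-1,1]$ depending on the device,

$$
\frac1p\sum_{\mu=1}^p\big|f(\boldsymbol x^\mu)-\bar f\big|\le N^{-c}.\tag{3}
$$

The proof is in Appendices A and B. It gives $c=(\eta/25)^4/20$, which we have not optimized.

The labels do not appear in (3): the device responds in nearly the same way to almost all the patterns it was trained on. In particular,

$$
\frac1p\sum_\mu\xi^\mu f(\boldsymbol x^\mu)\le N^{-c}+\Big|\frac1p\sum_\mu\xi^\mu\Big| .
$$

For random labels its mean error on the training set is thus at least $1/2-o(1)$. The qubit of Theorem 1(1) meets all three restrictions and makes no error on $\alpha N$ patterns.

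**Remark.** A classical device of coupling $\delta$ effectively sees each bit with probability $\delta$. At $\delta\approx N^{-1/2}$ it sees about $\sqrt N$ bits, far more than the $O(\log N)$ needed to identify a pattern. But the positions of these bits are random, and recording one position costs order $\log N$ bits. This explains the scale $\log^2N$. Counting parameters cannot prove Theorem 2, since the devices may have superpolynomially many.

### 3.4 Sharpness

**Theorem 3.** Fix $\lambda>0$. There are one-pass classical devices with the following properties.

1. With four states and coupling at most $\lambda/\sqrt N$, one stores $\lfloor\lambda\sqrt N/(13\ln N)\rfloor$ patterns with error $1/N$, w.h.p.
2. With $O(\log^2N)$ bits and coupling at most $\lambda/\sqrt N$, one stores $N^2$ patterns with error $1/N$, w.h.p.
3. For any $\boldsymbol\theta$ with $\|\boldsymbol\theta\|_\infty\le\pi/2$, a device with four states and coupling at most $\max_j|\sin\theta_j|$ has mean output
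$$
f(\boldsymbol x)=\frac{\sin(\boldsymbol\theta\cdot\boldsymbol x)}{\prod_j(\cos\theta_j+|\sin\theta_j|)} .
$$

Parts 1 and 2 show that the exponent $1/2$ and the order $\log^2N$ in Theorem 2 are optimal. Part 3, an instance of the classical simulation idea of Turakainen [18], confirms that the advantage is pseudo under the criterion of [5]. The sign is reproduced exactly, but for evenly spread weights the amplitude is $\mathrm e^{-\Theta(\lambda\sqrt N)}$.

Some restriction on the coupling is also necessary. Without one, $O(\log N)$ bits suffice to keep the running sum $\boldsymbol\theta\cdot\boldsymbol x$ modulo $2\pi$ accurately. A standard counting argument still gives the following limits.

**Proposition 4.** Fix $\epsilon<1/2$, and consider devices of arbitrary coupling that read the input once in the order $1,\dots,N$. W.h.p. no classical device with $S\ge2$ states stores $\lceil C_\epsilon NS\ln S\rceil$ patterns with error $\epsilon$, and no one-qubit device stores $\lceil C_\epsilon N\ln N\rceil$.

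For such devices the quadratic gap is therefore the largest a qubit can achieve, up to logarithms. At fixed $S$, the classical capacity is bounded even at strong coupling, while that of Theorem 1(2) is not. Theorem 3 and Proposition 4 are proved in Appendix D.

## 4 Conclusions and outlook

The gate of [5] needs no modification to give a genuine storage advantage. With single-shot readout and coupling $N^{-1/2+o(1)}$, one qubit stores a number of patterns proportional to $N$. Classical devices with $o(\log^2N)$ bits store only $N^{1/2+o(1)}$. The separation is asymptotic and uses no complexity assumption.

Three questions remain open. Our proof needs coupling close to $N^{-1/2}$ or weaker, although we expect the classical capacity at this memory to vanish at coupling $N^{-a}$ for every $a>0$. It also bounds the coupling of every step, and so does not cover devices that concentrate a fixed total squared coupling on a few inputs. Finally, our qubit is noiseless, and we have not determined how much decoherence the advantage tolerates.

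## A Proof of the classical bound (3)

Vectors in this appendix are indexed by the patterns. Products, minima and inequalities of vectors are taken entrywise, and $\langle a,b\rangle=\sum_\mu a_\mu b_\mu$. The $j$-th column of the data is $\chi_j=(x_j^\mu)_\mu$. We use one property of the patterns, proved in Appendix B.

**Lemma 5.** Let $p\le N^2$, $1\le s\le N$ and $\ell=C\ln^2N$, with $C$ a large absolute constant. W.h.p. the following holds for all $J\subset\{1,\dots,N\}$ with $|J|\le s$, all $\omega\in[1/p,1]$ and all $a$ with $\|a\|_1\le1$ and $\|a\|_\infty\le\omega$:

$$
\sum_{j\in J}\langle a,\chi_j\rangle^2\le\ell(1+s\omega),\qquad
\sum_{\substack{i,j\in J\\ i<j}}\langle a,\chi_i\chi_j\rangle^2\le\ell(1+s^2\omega).\tag{4}
$$

Set

$$
\begin{gathered}
\gamma=\eta/25,\quad K=N^\gamma,\quad L=K^\gamma,\quad \delta=K^{1/10}/\sqrt N,\quad s=\lfloor K/\delta\rfloor,\\
k_0=\lfloor\log_2K\rfloor,\quad k_1=\lfloor\gamma k_0/10\rfloor,\quad c=\gamma^4/20 .
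\end{gathered}
$$

Throughout, $N$ is large in terms of $\eta$. We have $\gamma\le1/50$ and $p\ge K^{25}\sqrt N$.

Fix patterns satisfying (4) and a device as in Theorem 2. Its coupling is at most $\delta$, and it makes at most $K^{1/10}$ passes. Since $\log_2L^{k_1}=(2c+o(1))(\log_2N)^2$, we also have

$$
3pS\le L^{k_1}\le L^{k_0-1},\qquad L^{-k_1}\le N^{-2}.\tag{5}
$$

From now on $\chi_t$ denotes the column read at step $t$.

### A.1 Reduction to erasures

The entrywise minimum of corresponding rows of $P_t^+$ and $P_t^-$ has mass at least $1-\delta$. Hence

$$
P_t^\pm=(1-\delta)Q_t^0+\delta Q_t^\pm
$$

for some stochastic matrices $Q_t^0,Q_t^\pm$. We may thus assume that the device receives a symbol $y_t$ and updates its state $M_t$ by $Q_t^{y_t}$. The symbol equals the input bit with probability $\delta$, in which case we speak of a *read*. Otherwise it is $0$.

In the *reference process* the $y_t$ are independent, with $\Pr(y_t=\pm1)=\delta/2$. All probabilities and expectations below refer to this process. The process on input $\boldsymbol x^\mu$ has density $\prod_t(1+y_t\chi_{t,\mu})$ with respect to it.

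For an interval of steps $I=(t_0,t_1]$ and a given starting state $M_{t_0}$, define the likelihood vector

$$
\Lambda_I=\mathbb E\Big[\prod_{t\in I}(1+y_t\chi_t)\ \Big|\ M_{t_1}\Big].
$$

Each of its entries has mean one.

Past and future are independent given the present state. Thus, when conditioning on a later state, a factor determined by time $t$ that multiplies a function of the future may be replaced by its conditional expectation given $M_t$. In particular, for consecutive intervals $I,I'$,

$$
\Lambda_{I\cup I'}=\mathbb E[\Lambda_I\Lambda_{I'}\mid\text{final state}].\tag{6}
$$

### A.2 Concatenation of intervals

Let $k\in\{k_0,k_1\}$, $\beta>0$ and $n,b\ge1$. Call $I$ *$(k,\beta,n,b)$-regular* if, for every starting state, there is a vector $R$, depending on the final state, such that:

- **(R1)** $0\le R\le\min(\Lambda_I,L)$;
- **(R2)** $\sum_\mu\mathbb E(\Lambda_I-R)_\mu\le b$;
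- **(R3)** $\mathbb E\langle q,R\rangle^k\le1+\beta+n\|q\|_\infty$ for every probability vector $q$ with $n\|q\|_\infty\le1$.

Regularity persists if $\beta$, $n$ or $b$ is increased. An empty interval is regular with $R=1$.

**Lemma 6.** Let $L^{-k}\le\beta\le1/(4T)$. A union of at most $T$ consecutive $(k,\beta,n,b)$-regular intervals is $(k,4T\beta,n',b')$-regular, where

$$
n'=2TL^2n,\qquad b'=T(Lb+2L^2n').
$$

*Proof.* Add empty intervals so that there are exactly $T$. Fix the starting state $m_0$. Let $m_i$ be the state at the end of the $i$-th interval, and let $R^{(i)}$ be the vector of that interval, a function of $(m_{i-1},m_i)$. Define

$$
A_0=1,\qquad \tilde A_i=\mathbb E[A_{i-1}R^{(i)}\mid m_i],\qquad A_i=\min(\tilde A_i,L).
$$

Then $\tilde A_i\le L^2$. By (6) and induction, $R=A_T$ satisfies (R1).

To prove (R3), fix $q$ with $n'\|q\|_\infty\le1$ and condition on $m_{i-1}$. Put $Z=\langle q,A_{i-1}\rangle$ and $Z^+=\max(Z,1/L)$. Since $Z\le Z^+\le L$, there is a vector $h$ of total mass $Z^+$ with $qA_{i-1}\le h\le Lq$. The probability vector $h/Z^+$ has entries at most $L^2\|q\|_\infty$. Jensen's inequality and (R3) for $R^{(i)}$ give

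$$
\mathbb E\langle q,\tilde A_i\rangle^k\le\big(\mathbb E\langle q,A_{i-1}\rangle^k+L^{-k}\big)\big(1+\beta+nL^2\|q\|_\infty\big).
$$

Let $g=2\beta+nL^2\|q\|_\infty$, so that $Tg\le1$. By induction, for all $i\le T$,

$$
\mathbb E\langle q,\tilde A_i\rangle^k\le \mathrm e^{ig}\le1+2Tg=1+4T\beta+n'\|q\|_\infty\le3.\tag{7}
$$

This proves (R3).

For (R2), let $B_i=\{\mu:\tilde A_{i,\mu}>L\}$, a set determined by $m_i$. Suppose that $|B_i|\ge n'$ when $m_i=v$. Applying (7) with $q$ uniform on that set gives $\Pr(m_i=v)\le3L^{-k}$. By (5),

$$
\mathbb E|B_i|\le n'+3pSL^{-k}\le2n'.
$$

Hence $\sum_\mu\mathbb E(\tilde A_i-A_i)_\mu\le2L^2n'$. Moreover,

$$
\sum_\mu\mathbb E(A_{i-1}-\tilde A_i)_\mu=\sum_\mu\mathbb E\Big[A_{i-1,\mu}\,\mathbb E\big(1-R^{(i)}_\mu\mid m_{i-1}\big)\Big]\le Lb,
$$

because the inner expectations are nonnegative and sum to at most $b$. Summing over $i$ proves (R2). ∎

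### A.3 A first estimate on short intervals

Cut each pass into *blocks* of $s$ steps, the last possibly shorter. The columns read within a block are distinct, so (4) applies to them.

A *window* is a subinterval $W$ of a block with $\tau:=\delta|W|\le K^{-4}$. Put $Y=\prod_{t\in W}(1+y_t\chi_t)$ and $R=\min(\Lambda_W,L)$. We have $\mathbb EY_\mu^{k_0}\le\mathrm e^{\tau K}\le2$. By Jensen's inequality and (5),

$$
\sum_\mu\mathbb E(\Lambda_W-R)_\mu\le2pL^{1-k_0}\le1 .
$$

Let $q$ be a probability vector, and write $\omega=\|q\|_\infty$ and $\rho_t=\langle q,\chi_t\rangle$. There are three cases.

- With no read in $W$, we have $\langle q,Y\rangle=1$.
- With a single read, at $t$, the conditional $k_0$-th moment of $\langle q,Y\rangle$ is $\frac12[(1+\rho_t)^{k_0}+(1-\rho_t)^{k_0}]\le1+K\rho_t^2$.
- With $r\ge2$ reads, which has probability at most $\tau^r/r!$, we have $\langle q,Y\rangle^{k_0}\le K^r$.

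By Jensen's inequality and (4),

$$
\mathbb E\langle q,R\rangle^{k_0}\le1+K\delta\ell(1+s\omega)+(\tau K)^2\le1+2K^{-6}+K^3\omega .
$$

So windows are $(k_0,2K^{-6},K^3,1)$-regular. Any subinterval of a block is a union of at most $2K^5$ windows. Lemma 6 and $18L^4\le K$ give:

$$
\text{every subinterval of a block is }(k_0,1,K^9,K^{14})\text{-regular.}\tag{8}
$$

### A.4 A refined estimate on blocks

The estimate just used charges at least $\delta$ for each window, which is too much when summed over a pass. We now show that a whole block, with about $K$ reads, costs little more than $\delta$.

Fix a block $J$ and a starting state. Number its steps $1,2,\dots$ and call its final state $M$. Let $\Lambda_i$ be the likelihood vector of the first $i$ steps, and put $\bar\Lambda_i=\min(\Lambda_i,L)$. By (8), (R1) and (R2),

$$
\sum_\mu\mathbb E(\Lambda_i-\bar\Lambda_i)_\mu\le K^{14}.\tag{9}
$$

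Let $R$ be the vector that (8) provides for $J$. Fix a probability vector $q$ with $\omega=\|q\|_\infty\le K^{-19}$, and put $Z=\langle q,R\rangle$.

**Expansion.** Write $z_t=y_t\chi_t$. Expand the product and group the monomials of degree at least three by their third-largest index $i$:

$$
\prod_t(1+z_t)=1+\sum_jz_j+\sum_{j<l}z_jz_l+\sum_{i<j<l}\Big[\prod_{t<i}(1+z_t)\Big]z_iz_jz_l .
$$

When we condition on $M$, the bracket may be replaced by $\Lambda_{i-1}$. Therefore $\langle q,\Lambda_J\rangle-1=\mathbb E[U+V\mid M]$, where

$$
\begin{aligned}
U&=\sum_jy_j\langle q,\chi_j\rangle+\sum_{j<l}y_jy_l\langle q,\chi_j\chi_l\rangle+\sum_{i<j<l}y_iy_jy_l\,\langle q\bar\Lambda_{i-1}\chi_i,\chi_j\chi_l\rangle,\\
V&=\sum_{i<j<l}y_iy_jy_l\,\langle q(\Lambda_{i-1}-\bar\Lambda_{i-1}),\chi_i\chi_j\chi_l\rangle .
\end{aligned}
$$

**The term $U$.** Its summands are orthogonal. To see this, take two different index sets and let $t$ be the largest element of their symmetric difference. If one of the sets is a triple, it is not contained in the other, so its least element is at most $t$. Both coefficients are thus determined before step $t$. In the product, $y_t$ occurs to the first power and later symbols occur only squared, so the mean is zero.

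Apply (4) to $q$ and, for each $i$, to $q\bar\Lambda_{i-1}\chi_i/L$. Since $\delta s\le K$,

$$
\mathbb EU^2\le\ell\Big[\delta(1+s\omega)+(\delta^2+\delta^3sL^2)(1+s^2\omega)\Big]\le2\ell\delta+K^4\omega .
$$

**The term $V$.** The symbols $y_i,y_j,y_l$ are independent of $\Lambda_{i-1}$. By (9),

$$
\mathbb E|V|\le\tfrac16(\delta s)^3K^{14}\omega\le\tfrac16K^{17}\omega.
$$

**The variance.** We can now write $Z-1=\bar U+\bar V$, with

$$
\bar U=\mathbb E[U\mid M],\qquad \bar V=\mathbb E[V\mid M]-\langle q,\Lambda_J-R\rangle .
$$

By (R2), $\mathbb E|\bar V|\le K^{17}\omega$. One of $|\bar U|,|\bar V|$ is at least $|Z-1|/2$, and $|Z-1|\le L$. Hence $(Z-1)^2\le4\bar U^2+2L|\bar V|$, and

$$
\mathbb E(Z-1)^2\le8\ell\delta+K^{18}\omega.\tag{10}
$$

**The high moment.** Put $H=N^{2/k_0}$, so that $H^{k_1}\le K^{1/5}$. For all $z\ge0$,

$$
z^{k_1}\le1+k_1(z-1)+k_1^2H^{k_1}(z-1)^2+H^{k_1-k_0}z^{k_0}.
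$$

For $z\le H$ this follows from Taylor's formula. For $z>H$ the last term suffices and the others are nonnegative. We have $\mathbb EZ\le1$, and $\mathbb EZ^{k_0}\le3$ by (8). With (10),

$$
\mathbb EZ^{k_1}\le1+k_1^2K^{1/5}(8\ell\delta+K^{18}\omega)+3K^{1/5}N^{-2}\le1+K^{1/4}\delta+K^{19}\omega .
$$

We conclude that

$$
\text{every block is }(k_1,K^{1/4}\delta,K^{19},K^{14})\text{-regular.}\tag{11}
$$

### A.5 Conclusion of the proof

The number of blocks is at most $K^{1/10}\lceil N/s\rceil\le G:=2K^{-4/5}\sqrt N$. Put $D=\lceil1/\gamma\rceil$ and $T=\lceil G^{1/D}\rceil$. Then $T\le K$ and $G\le T^D\le2G$.

Starting from (11), apply Lemma 6 a total of $D$ times, grouping $T$ intervals each time. The inequality $b\le4TL^2n$ holds initially and is preserved by the lemma. Since $L^{2D}\le K^{2+2\gamma}$, the whole run is $(k_1,\beta,n,b)$-regular with

$$
\begin{aligned}
\beta&=(4T)^DK^{1/4}\delta\le4^{D+1}K^{-9/20}\le K^{-2/5},\\
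n&=(2TL^2)^DK^{19}\le K^{21}\sqrt N,\\
b&\le4TL^2n\le K^{23}\sqrt N .
\end{aligned}
$$

The first line, together with (5), also verifies the hypothesis of Lemma 6 at every level.

Let $\Lambda$ and $R$ be the vectors of the whole run. Take a set $B$ of at least $p/K$ patterns, and let $q$ be uniform on $B$. Then $n\|q\|_\infty\le K^{-3}$ and $b\|q\|_\infty\le1/K$. For $Z=\langle q,R\rangle$ this gives

$$
\mathbb EZ^2\le(\mathbb EZ^{k_1})^{2/k_1}\le1+K^{-2/5}+K^{-3},\qquad \mathbb EZ\ge1-1/K .
$$

Hence $\mathbb E(Z-1)^2\le2K^{-2/5}$. By (R2), $\mathbb E|\langle q,\Lambda\rangle-1|\le2K^{-1/5}$.

Let $\varphi\in[-1,1]$ be the mean output given the final state, and put $\bar f=\mathbb E\varphi$. Since $f(\boldsymbol x^\mu)=\mathbb E[\varphi\Lambda_\mu]$,

$$
\Big|\frac1{|B|}\sum_{\mu\in B}\big(f(\boldsymbol x^\mu)-\bar f\big)\Big|\le2K^{-1/5}.
$$

Apply this to the set where $f>\bar f$ and to its complement. A set of fewer than $p/K$ patterns contributes at most $2/K$ to the left side of (3). That side is therefore at most $2K^{-1/5}+2/K\le N^{-c}$. ∎

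## B Proof of Lemma 5

We use two standard facts about independent uniform signs.

- An $n\times s$ sign matrix has operator norm at most $C(\sqrt n+\sqrt s+t)$ with probability at least $1-2\mathrm e^{-t^2}$ [19, Theorem 4.4.5].
- A convex $\Gamma$-Lipschitz function $F$ of the signs satisfies $\Pr(F>\mathbb EF+t\Gamma)\le\mathrm e^{-t^2/8}$ [20, Theorem 6.10, rescaled].

Let $X_{B,J}$ be the data matrix restricted to patterns $B$ and coordinates $J$. Fix $n\le p$, a vector $\sigma\in\{0,\pm1\}^p$ with support $B$ of size $n$, and disjoint sets $J_1,J_2$ of size at most $s$. There are at most $(2p)^n(N+1)^{2s}\le N^{3(n+s)}$ such choices. Put $t^2=40(n+s)\ln N$.

The first fact gives $\|X_{B,J_1}\|\le C't$. Next consider

$$
F=\Big(\sum_{i\in J_1,\,j\in J_2}\langle\sigma,\chi_i\chi_j\rangle^2\Big)^{1/2}=\big\|X_{B,J_1}^{\mathsf T}\operatorname{diag}(\sigma_B)\,X_{B,J_2}\big\|_{\mathrm F}.
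$$

Given $X_{B,J_1}$, this is a convex function of $X_{B,J_2}$ with Lipschitz constant $\|X_{B,J_1}\|$ and mean square at most $ns^2$. The second fact gives $F\le s\sqrt n+C't^2$.

The two bounds fail with total probability at most $3N^{-5(n+s)}$. W.h.p. they therefore hold for all $n$ and all choices at once.

For $a=\sigma/n$, the first bound gives

$$
\sum_{j\in J}\langle a,\chi_j\rangle^2\le\|X_{B,J}\|^2/n\le C''(1+s/n)\ln N .
$$

For the second sum in (4), split $J$ uniformly at random into $J_1$ and $J_2$. Each pair is separated with probability $1/2$, so the sum is twice the average of $F^2/n^2$. It is thus at most $C''(1+s^2/n)\ln^2N$.

Finally, given $\omega$, take $n=\lfloor1/\omega\rfloor$, so that $\omega\le1/n\le2\omega$. Every $a$ in the lemma is a convex combination of vectors $\sigma/n$, and both sums in (4) are convex in $a$. ∎

## C Proof of Theorem 1

**Part 1.** Let $X$ be the $p\times N$ data matrix and $\Gamma=XX^{\mathsf T}$. For $p/N\to\alpha<1$, the least eigenvalue of $\Gamma/N$ converges to $(1-\sqrt\alpha)^2$ by the Bai–Yin theorem. The Marchenko–Pastur law then gives $\operatorname{tr}\Gamma^{-1}\to\alpha/(1-\alpha)$ in probability [21]. Put

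$$
\boldsymbol\theta_0=\tfrac\pi2X^{\mathsf T}\Gamma^{-1}\boldsymbol\xi .
$$

Then $\boldsymbol\theta_0\cdot\boldsymbol x^\mu=\frac\pi2\xi^\mu$ for every $\mu$, so the error is zero.

Given $X$, the form $\boldsymbol\xi^{\mathsf T}\Gamma^{-1}\boldsymbol\xi$ has mean $\operatorname{tr}\Gamma^{-1}$ and variance at most $2\|\Gamma^{-1}\|_{\mathrm F}^2=O(1/N)$. Hence

$$
\|\boldsymbol\theta_0\|_2^2\to\frac{\pi^2\alpha}{4(1-\alpha)}<\lambda^2 .
$$

The $j$-th entry of $\boldsymbol\theta_0$ is $\frac\pi2\langle\Gamma^{-1}\chi_j,\boldsymbol\xi\rangle$, and $\|\Gamma^{-1}\chi_j\|_2=O(N^{-1/2})$. Hoeffding's inequality gives $\|\boldsymbol\theta_0\|_\infty=O(\sqrt{\ln N/N})$ w.h.p.

It remains to make the frequency exactly $\lambda$. Let $\boldsymbol v$ be the projection of a random sign vector onto $\ker X$. By the same two estimates, w.h.p. $\|\boldsymbol v\|_2^2\ge(N-p)/2$ and $\|\boldsymbol v\|_\infty\le2\sqrt{\ln N}$. Adding a suitable $O(N^{-1/2})$ multiple of $\boldsymbol v$ to $\boldsymbol\theta_0$ gives norm $\lambda$ and changes no output. ∎

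**Part 2.** Put $\delta=\lambda/\sqrt N\le1$, $h=\arccos(1-2\epsilon)$ and $A=2\pi/h$. Let $\phi$ be the $2\pi$-periodic triangular bump centred at $\pi/2$, with half-width $h$ and height $A$. It has mean one. As a translate of a positive definite function, it satisfies $\sum_k|\hat\phi_k|=A$.

Let $\boldsymbol\theta,\boldsymbol\theta'$ be independent and uniform on $[-\delta,\delta]^N$. The vectors $\boldsymbol r^\mu=\xi^\mu\boldsymbol x^\mu$ are independent uniform sign vectors. Define

$$
Z=\mathbb E_{\boldsymbol\theta}\prod_{\mu=1}^p\phi(\boldsymbol\theta\cdot\boldsymbol r^\mu).
$$

If $Z>0$, some $\boldsymbol\theta$ in the cube satisfies (2).

By Fourier expansion, both $\mathbb E_{\boldsymbol r}\phi(\boldsymbol\theta\cdot\boldsymbol r)$ and $\mathbb E_{\boldsymbol r}[\phi(\boldsymbol\theta\cdot\boldsymbol r)\phi(\boldsymbol\theta'\cdot\boldsymbol r)]$ differ from one by at most

$$
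\Delta=\sum_{(k,l)\ne(0,0)}|\hat\phi_k\hat\phi_l|\prod_{j=1}^N|\cos(k\theta_j+l\theta_j')| .
$$

For $(k,l)\ne(0,0)$, the variable $k\theta_j+l\theta'_j$ modulo $\pi$ has density at most $1/\pi+1/(2\delta)\le1/\delta$. With $m=N/\ln N$ it follows that

$$
\mathbb E|\cos(k\theta_j+l\theta_j')|^m\le\frac1\delta\sqrt{\frac{2\pi}m}=\frac{\sqrt{2\pi\ln N}}\lambda .
$$

Minkowski's and Markov's inequalities, with $\lambda\ge\ln N$, give

$$
\Pr(\Delta>A^2N^{-2})\le N^{2m}\Big(\frac{\sqrt{2\pi\ln N}}\lambda\Big)^N\le\Big(\frac{20}{\sqrt\lambda}\Big)^N .
$$

For $p\le N\ln\lambda/(5\ln A)$ we obtain

$$
\mathbb EZ\ge(1-o(1))(1-A^2N^{-2})^p\to1,\qquad
\mathbb EZ^2\le(1+A^2N^{-2})^p+A^{2p}\Big(\frac{20}{\sqrt\lambda}\Big)^N\to1 .
$$

Therefore $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. ∎

## D Proofs of Theorem 3 and Proposition 4

Put $\delta=\lambda/\sqrt N$, and form consecutive segments of $m=\lceil12\ln N/\delta\rceil$ coordinates. The first two devices read each bit with probability $\delta$ and otherwise ignore it, so their coupling is at most $\delta$.

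By Hoeffding's inequality, w.h.p. any two of $p\le N^2$ patterns differ in at least $m/3$ places of every segment. The reads in a segment then fail to distinguish two given patterns with probability at most $(1-\delta)^{m/3}\le N^{-4}$.

**Theorem 3(1).** There are at least $p$ segments. Use the states *test* and *fail*, starting in *test*, and two absorbing states $\pm$. In segment $\mu$, move from *test* to *fail* if a read disagrees with $\boldsymbol x^\mu$. At the end of the segment, send *test* to $\xi^\mu$ and *fail* to *test*. This last map ignores the input, so merging it with the preceding step does not increase the coupling.

On input $\boldsymbol x^\nu$ the device cannot fail in segment $\nu$. It errs only by passing an earlier segment, which has probability at most $pN^{-4}$.

**Theorem 3(2).** Record the positions and values of the first $r=\lceil80\ln N\rceil$ reads in the first segment. This takes at most $(2N+1)^r$ states. Output the label of a pattern consistent with the record.

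The mean number of reads in the segment is at most $13\ln N$, so the Chernoff bound shows that there are more than $r$ with probability at most $2^{-r}$. The error is at most $2^{-r}+pN^{-4}\le1/N$.

**Theorem 3(3).** Use the states $\{1,\mathrm i,-1,-\mathrm i\}$, starting from $1$. At step $j$, multiply the state by $\mathrm i\,\operatorname{sgn}(\theta_j)x_j$ with probability

$$
\frac{|\sin\theta_j|}{\cos\theta_j+|\sin\theta_j|}\le|\sin\theta_j|,
$$

and otherwise leave it unchanged. The mean of the state is multiplied by $\mathrm e^{\mathrm i\theta_jx_j}/(\cos\theta_j+|\sin\theta_j|)$. Output a sign whose mean is the imaginary part of the final state. ∎

**Proposition 4.** Put $\kappa=1-2\epsilon$. By Hoeffding's inequality, a fixed function with values in $[-1,1]$ has correlation $\frac1p\sum_\mu\xi^\mu f(\boldsymbol x^\mu)\ge\kappa/2$ with probability at most $\mathrm e^{-p\kappa^2/8}$.

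A classical device is a mixture of deterministic ones, of which there are at most $2^SS^{2SN+1}$. If it satisfies (2), one of these has correlation at least $\kappa$.

A qubit device is specified by $2N$ channels, a state and a measurement, each in a bounded set of bounded dimension. Errors in diamond norm add under composition. A net of $(CN/\kappa)^{CN}$ devices therefore approximates every mean output uniformly within $\kappa/2$.

A union bound proves both claims. ∎
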